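# Semantic Margin Determines, up to Constants, the Cost of Distortion-Free Selection Watermarks on Mixed Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection watermark draws $N$ fresh candidates from a generator for each output, releases one, and is detected from a batch of $B$ outputs. Yossef, Patashnik and Zamir build such watermarks from a semantic encoder. We determine how much can be gained by improving the encoder or by abandoning encoders altogether.

We consider finite output spaces, key-independent edits, and ordered batches in which each output is replaced by unrelated content with probability $1/2$. For every generator and every convex class of edits, the least number of calls $NB$ with which a distortion-free selection scheme achieves error $\alpha\le1/3$ is $\Theta(\gamma^{-2}\log(1/\alpha))$, with absolute constants. Here $\gamma$ is the largest *semantic margin* of a Euclidean encoder.

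The lower bound covers stateful schemes, joint selection across the batch, and arbitrary detectors. The matching scheme uses two candidates and one fresh random hyperplane per output. Its selection rule generally depends on the output distribution. It needs only samples in the universal setting, where every generator with one bit of semantic entropy must be handled. In other settings, sample access costs at most another factor $O(\gamma^{-2})$. We count generator calls and do not bound other computation.

## 1 Introduction

A service that reaches a generative model through an API cannot alter how the model samples. It can still watermark the results by requesting several and letting a secret key decide which to publish. If the published output has the right distribution when averaged over the key, the watermark is distortion-free.

Yossef, Patashnik and Zamir (2026), henceforth YPZ, make this approach robust to edits. They hash a semantic embedding of each candidate and select by a keyed score of the hash. Their analysis asks that the encoder move little under edits and separate independent generations. They list better encoders and lower generation cost as future work.

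Their only limit on such improvements is the single-output bound $\mathrm{TPR}\le N\cdot\mathrm{FPR}$, which does not involve the edits. It therefore cannot say which notions of content are expensive to watermark. It also leaves open whether an encoder is the right tool. A scheme could keep state, spread an error-correcting code across the batch, or use a detector with no geometric structure.

We show that these options save at most a constant factor in $NB$, provided that detection must survive dilution of the batch with unrelated content. YPZ test this mixed-source setting experimentally. Throughout, the output space is finite, edits are independent of the key, and the detector knows the order of the batch.

We make three contributions.

1. We define the semantic margin $\gamma$ and prove that every distortion-free selection scheme with error $\alpha\le 1/3$ on half-diluted batches has $NB=\Omega(\gamma^{-2}\log(1/\alpha))$. Without dilution the bound is $\Omega(\gamma^{-1}\log(1/\alpha))$, and an example attains it.
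2. We match the first bound with $N=2$, using a rule tailored to the generator. A rule that uses only samples also matches it in the universal setting, and is within a factor $O(\gamma^{-2})$ in general.
3. For edits of bounded radius in a metric, we convert any universal watermark of low cost into an encoder with both YPZ properties, at a smaller radius. We also give high-entropy generators that are cheap to watermark with white-box access and expensive to watermark by selection.

## 2 Related works

Selection among samples appears in steganography (Hopper et al., 2002), tournament sampling (Dathathri et al., 2024), and black-box text watermarking (Bahri and Wieting, 2024). Dedić et al. (2009) prove that black-box steganography needs a number of queries exponential in the payload per document. Like the YPZ bound, this result does not depend on edits.

Huang et al. (2023) characterize the optimal robust watermark for a known distribution by a linear program. Ai and He (2026) treat attacks that preserve a semantic cluster. These characterizations do not charge for generator calls. Moulin and O'Sullivan (2003) determine hiding capacity under distortion constraints. Zhang et al. (2024) rule out watermarks against edits that run a random walk until it mixes. Our lower bound also applies to edits that white-box watermarks survive.

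The closest result in spirit is the theorem of Andoni, Krauthgamer and Razenshteyn (2015) that sketching a norm requires embedding it. Our lower bound adapts two ideas from communication complexity: duality between margin and discrepancy (Linial and Shraibman, 2009), and tensor products of semidefinite certificates (Lee et al., 2008).

Our construction combines the correlation detector of Cox et al. (1997) with a sequence of independent keys, as in Kuditipudi et al. (2024). Its randomized halfspace rule resembles the private mean estimator of Duchi et al. (2013).

## 3 Preliminaries

Let $\mathcal X$ be a finite output space. A *generator* is a family $(\mu_p)_{p\in\mathcal P}$ of distributions on $\mathcal X$. The index $p$ is called the prompt, but it may also specify an unknown model. For a signed measure $m$ and a scalar or vector function $f$, write $m(f)=\sum_y m(y)f(y)$. Logarithms are natural.

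**Edits.** An *edit class* assigns to each $x$ a nonempty compact convex set $\mathcal A(x)$ of distributions on $\mathcal X$. An *edit* $T$ chooses $T_x\in\mathcal A(x)$ for every $x$. A singleton models a fixed noise channel. The set of all distributions on a ball models worst-case edits within that ball.

**Schemes.** An $(N,B)$-*selection scheme* has a random key $\kappa$. Given prompts $p_1,\dots,p_B$, it receives candidates $X_{i,j}\sim\mu_{p_i}$ for $j\in[N]$, independent of each other and of $\kappa$. It releases $X_i^\star=X_{i,\sigma_i}$. The indices $\sigma_i$ may be any randomized function of the key, all prompts, and all candidates.

The scheme is *distortion-free* if $X_i^\star\sim\mu_{p_i}$ for every prompt sequence and every $i$. It is *sample-only* if it uses the prompts only to obtain candidates.

**Detection.** The detector $D_\kappa:\mathcal X^B\to\{0,1\}$ does not see the prompts. As in Christ et al. (2024), we require soundness on every fixed input:
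$$\mathrm{FPR}=\max_{y\in\mathcal X^B}\Pr_\kappa[D_\kappa(y)=1].$$

At *replacement rate* $\xi\in[0,1)$, an adversary fixes prompts $p_i$, edits $T^i$, and a distribution $\nu$ on $\mathcal X$, without knowing the key. The detector receives conditionally independent draws
$$Y_i\sim(1-\xi)\,T^i_{X_i^\star}+\xi\,\nu .$$
We let $\mathrm{TPR}$ be the infimum of its acceptance probability over the adversary's choices.

Finally, $\mathrm{cost}(\alpha)$ is the least $NB$ among distortion-free schemes with $\mathrm{FPR}\le\alpha$ and $\mathrm{TPR}\ge1-\alpha$ at $\xi=1/2$.

**The universal setting.** Fix a nonempty symmetric irreflexive relation on $\mathcal X$, read as "semantically different". The *universal generator* consists of all distributions under which two independent samples are different with probability at least $1/2$. These are the distributions with at least one bit of semantic entropy for the relation.

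## 4 Semantic Encoders and Their Margin

An *encoder* is a map $E$ from $\mathcal X$ to the unit sphere of some $\mathbb R^d$. We write $d_E(x,y)=1-\langle E(x),E(y)\rangle$. The mean embeddings that an editor can produce from $x$ form the compact convex set
$$K_E(x)=\{m(E):m\in\mathcal A(x)\}.$$
If these sets share a point, the editor can make the mean embedding independent of which candidate was released. The margin measures how far they are from sharing one.

**Definition 1 (Semantic margin).**
$$\gamma(E)=\inf_{p}\ \min_{c\in\mathbb R^d}\ \mathbb E_{X\sim\mu_p}\operatorname{dist}\big(c,K_E(X)\big),\qquad \gamma=\max_E\gamma(E).$$

The maximum exists because $d=|\mathcal X|$ suffices and $\gamma(E)$ is continuous in $E$. Taking $c=0$ shows that $\gamma\le1$.

Stability and separation imply margin. If edits move embeddings by at most $r$, and $\mathbb E\|E(X)-E(X')\|\ge R$ for independent generations from every prompt, then $\gamma(E)\ge R/2-r$. Margin is the weaker requirement, since it allows large movements in directions that do not bring the sets together.

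## 5 Method

Fix an encoder $E$. A *direction rule* is a map $\Delta:\mathcal X^2\to\mathbb R^d$ with $\|\Delta\|\le1$ and $\Delta(x,x')=-\Delta(x',x)$. The rule may be random, in which case it is drawn afresh for each output, independently of the key and of the two candidates below. Its *gain* on $\mu$ is
$$\inf_T\ \mathbb E\,\big\langle\Delta(X,X'),\,T_X(E)-T_{X'}(E)\big\rangle,\qquad X,X'\overset{\mathrm{iid}}\sim\mu .$$
The key consists of independent vectors $g_1,\dots,g_B\sim\mathcal N(0,I_d)$.

**Algorithm 1 (Generation of output $i$).**

1. Draw $X,X'\sim\mu_{p_i}$ and set $\Delta=\Delta(X,X')$.
2. Release $X$ with probability $\tfrac12\big(1+\|\Delta\|\operatorname{sgn}\langle g_i,\Delta\rangle\big)$. Otherwise release $X'$.

**Algorithm 2 (Detection).** Accept $y_1,\dots,y_B$ if $B^{-1}\sum_i\langle g_i,E(y_i)\rangle\ge\tau$.

YPZ select by the score of the unedited candidate. Algorithm 1 instead selects along a direction that still distinguishes the candidates after editing. We use three direction rules.

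- **Tailored rule.** Set $\Delta(x,x')=(u(x)-u(x'))/2$, where $u(x)$ points toward $K_E(x)$ from the minimizing center $c$ in Definition 1.
- **Learned rule.** Use the same formula, learning the center by online gradient descent on $k$ additional samples.
- **Pairwise rule.** Let $\Delta(x,x')$ be the unit vector along the shortest vector of $K_E(x)-K_E(x')$, or zero if the sets meet.

The last two rules are sample-only. Appendix B specifies the first two precisely.

## 6 Theoretical Guarantees

We begin with a limit that applies whether or not the scheme uses an encoder.

**Theorem 2 (Detection under edits and limited sampling).** *For every generator and edit class, every distortion-free $(N,B)$-selection scheme with $\mathrm{TPR}>0$ at replacement rate $\xi$ satisfies*
$$\mathrm{TPR}\cdot\log\frac{\mathrm{TPR}^2}{\mathrm{FPR}}\ \le\ B\cdot\min\left\{\log\Big(1+\frac{N\gamma^2}{\xi}\Big),\ 2\log\big(1+\gamma\sqrt N\big)\right\}.$$
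*The first term is omitted when $\xi=0$.*

Appendix A gives the proof. Duality turns the absence of a good encoder into one distribution of prompts and edits that defeats every single-output statistic. Tensoring this certificate controls all $N^B$ joint selections at once.

**Theorem 3 (Detection from two candidates).** *Algorithm 1 is distortion-free for every generator and direction rule. Suppose the gain is at least $\beta>0$ on every prompt. With $\tau=(1-\xi)\beta/\sqrt{8\pi}$,*
$$\max\{\mathrm{FPR},\,1-\mathrm{TPR}\}\le\exp\big(-(1-\xi)^2\beta^2B/126\big).$$
*The tailored rule has gain at least $\gamma(E)$. The learned rule has gain at least $\gamma(E)-1/\sqrt k$. For the universal generator, the pairwise rule has gain at least $\gamma(E)$.*

We prove this in Appendix B. Together, the two theorems determine the cost.

**Corollary 4 (Optimal number of calls).** *Let $0<\alpha\le1/3$ and $L=\log(1/\alpha)$. For every generator and edit class,*
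$$\frac{L}{12\,\gamma^2}\ \le\ \mathrm{cost}(\alpha)\ \le\ \frac{1010\,L}{\gamma^2},$$
*where $\gamma=0$ means that no scheme exists. The upper bound uses $N=2$. For the same error and replacement rate, the following also hold.*

1. *For the universal generator, a sample-only scheme with $N=2$ attains the upper bound.*
2. *For every generator, a sample-only scheme achieves $NB=O(L/\gamma^4)$.*
3. *Suppose a distortion-free scheme makes at most $C$ calls in total. It may allocate them adaptively and share candidates between equal prompts, but releases each draw at most once. Then $C\ge\sqrt{L/12}\,/\gamma$.*

At constant error, each of these models therefore admits a watermark with polynomially many calls exactly when some encoder has inverse-polynomial margin.

For metric edits, we can also recover the two properties that YPZ require of an encoder.

**Theorem 5 (Watermarks yield stable encoders).** *Let $\rho$ be a metric on $\mathcal X$, and let $\mathcal A(x)$ consist of all distributions on the closed ball of radius $r>0$ around $x$. Suppose the universal generator has $\mathrm{cost}(1/3)\le C$. Then there is an encoder $E'$ such that*
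$$d_{E'}(x,y)\le44\,C\,\rho(x,y)/r\quad\text{for all }x,y,$$
*and $d_{E'}(x,x')>0.98$ whenever $x$ and $x'$ are semantically different.*

Obstructions to embedding thus become obstructions to watermarking. One example is earth mover's distance, a standard way to compare images. Let $\mathrm{EMD}_n$ be the transportation norm on zero-sum vectors over the $n\times n$ grid.

**Corollary 6.** *Fix $D\ge1$. Allow edits of radius $1$ in $\mathrm{EMD}_n$, and call points different when their distance exceeds $D$. Then $\mathrm{cost}(1/3)$ for the universal generator is unbounded over $n$ and finite $\mathcal X\subset\mathrm{EMD}_n$.*

## 7 Examples

### 7.1 High entropy does not make selection cheap

Suppose an output has $k$ attributes, each with its own encoder, and the prompt fixes all but one. Formally, let $\mathcal X=(\{\pm1\}^n)^k$, with attribute $j$ encoded as $x_j/\sqrt n$. For a prompt $(i,z)\in[k]\times\mathcal X$, attribute $i$ is uniform and the others agree with $z$. Edits change at most $\eta n/2$ bits of each attribute, where $\eta n/2$ is an integer.

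Every attribute encoder is stable to cosine distance $\eta$. The encoder of the free attribute has semantic entropy at least $n/8$ at radius $1/2$. The detector, however, does not know which attribute was free.

**Proposition 7.** *For $1/k\le\eta\le1/2$, this generator satisfies*
$$\frac1{48\,\eta k}\le\gamma^2\le\frac1{e\,\eta k}.$$
*Hence $\mathrm{cost}(\alpha)=\Theta(\eta k\log(1/\alpha))$ for $\alpha\le1/3$, regardless of $n$. For sufficiently large $n$, a distortion-free white-box scheme needs only $\lceil\log_2(1/\alpha)\rceil$ outputs.*

The gap can be exponential, even with a single prompt.

**Proposition 8.** *Let the generator be uniform on $\mathbb F_2^{n\times n}$, and let edits add matrices of rank at most $r=\lfloor n/4\rfloor$. Then $\gamma\le2^{-r}$. For sufficiently large $n$, a distortion-free white-box scheme again needs only $\lceil\log_2(1/\alpha)\rceil$ outputs.*

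### 7.2 Dilution cannot be dropped

When the batch arrives intact, joint selection can give a quadratic saving. The example uses the parity idea behind wet paper codes (Fridrich et al., 2005).

**Proposition 9.** *Let $\mathcal X=\mathcal P=\{0,1\}$, with no edits, and let $\mu_p$ output $1-p$ with probability $q\in(0,1/2]$. Then $\gamma=2q$. At $\xi=0$, the least $NB$ for a distortion-free scheme with error $\alpha\le1/3$ is $\Theta(\gamma^{-1}\log(1/\alpha))$.*

## 8 Organization of the Appendices

Appendix A proves the lower bound. Appendix B analyzes the two-candidate scheme and derives Corollary 4. Appendix C constructs the stable encoder and treats earth mover's distance. Appendix D verifies the examples.

## 9 Limitations and Future Work

- **Order and state.** Our scheme uses a counter, and the detector must know each output's position. Some state is necessary under worst-case soundness. Suppose the received outputs are binary and i.i.d. given the key. A sequence with $j$ ones then has probability at most $1/\binom Bj$, and summing over sequences gives $\mathrm{TPR}\le(B+1)\mathrm{FPR}$.
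- **Sample-only selection.** Outside the universal setting, we place its cost between the orders $\gamma^{-2}$ and $\gamma^{-4}$. We do not know the worst-case exponent.
- **Computation.** An optimal encoder may have dimension $|\mathcal X|$, and our rules optimize over edits. We have not trained or tested an image encoder for margin.
- **Scope.** We do not treat editors with access to the key or detector. The lower bound does not cover schemes that choose seeds or modify candidates.

## 10 Conclusion

For ordered, half-diluted batches and key-independent edits, Euclidean encoders with linear scores are optimal among distortion-free selection watermarks, up to a constant factor in $NB$. The margin of the best encoder determines that cost, and two candidates per output suffice when the rule may be tailored to the generator.

## A Proof of the Lower Bound

### A.1 A hard distribution of prompts and edits

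A *scenario* is a triple $s=(p,T,w)$ consisting of a prompt, an edit, and a weight $w:\mathcal X\to(0,\infty)$ with $\mu_p(w)=1$. With $X\sim\mu_p$, define a probability distribution and a quadratic form by
$$m_s=\frac{\mathbb E[T_X/w(X)]}{\mathbb E[1/w(X)]},\qquad Q_s(f)=\mathbb E\,\frac{\big(T_X(f)-m_s(f)\big)^2}{w(X)} .$$
We identify $Q_s$ with its positive semidefinite matrix.

**Lemma 10 (Dual certificate).** *For every $\lambda>\gamma^2$ there are a finitely supported distribution $\pi$ on scenarios and a distribution $\nu$ on $\mathcal X$ such that*
$$\mathbb E_{s\sim\pi}Q_s(f)\le\lambda\operatorname{Var}_\nu(f)\qquad\text{for all }f:\mathcal X\to\mathbb R .$$

*Proof.* Let $\mathcal G$ be the compact convex set of positive semidefinite matrices on $\mathcal X$ with unit diagonal. Each $\Gamma\in\mathcal G$ is the Gram matrix of an encoder $E$. A weighted mean minimizes weighted squared distance, so summing $Q_s$ over the coordinates of $E$ gives
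$$\langle Q_s,\Gamma\rangle=\min_c\ \mathbb E\,\frac{\|T_X(E)-c\|^2}{w(X)} .$$

Fix $p$, $c$ and $\varepsilon>0$. Choose $T$ so that $T_x(E)$ is the point of $K_E(x)$ nearest to $c$. Put $\delta(x)=\operatorname{dist}(c,K_E(x))+\varepsilon$ and $w=\delta/\mu_p(\delta)$. Then $\langle Q_s,\Gamma\rangle\le\mu_p(\delta)^2$. Taking the infimum over $p,c,\varepsilon$ yields
$$\inf_s\langle Q_s,\Gamma\rangle\le\gamma(E)^2\le\gamma^2 .$$

The minimax theorem holds for a bilinear function on two convex sets, one of which is compact. Apply it to $\mathcal G$ and the convex hull of the $Q_s$. It gives a finite mixture $Q=\mathbb E_\pi Q_s$ with $\max_{\Gamma\in\mathcal G}\langle Q,\Gamma\rangle<\lambda$. By semidefinite duality, with both programs strictly feasible,
$$\max_{\Gamma\in\mathcal G}\langle Q,\Gamma\rangle=\min\Big\{\sum_y v_y:\ \operatorname{Diag}(v)\succeq Q\Big\}.$$
A feasible $v$ is nonnegative because $Q\succeq0$. Increase an optimal $v$ until its sum is $\lambda$, and set $\nu=v/\lambda$. Since $T_x$ and $m_s$ are probability distributions, adding a constant to $f$ does not change $Q(f)$. Hence
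$$Q(f)=Q(f-\nu(f))\le\lambda\operatorname{Var}_\nu(f).\qquad\square$$

### A.2 Proof of Theorem 2

We may assume $\mathrm{TPR}^2>\mathrm{FPR}$. Fix $\lambda>\gamma^2$ and $\theta>0$, and take $\pi,\nu$ from Lemma 10. The adversary draws $s_i=(p_i,T^i,w_i)$ independently from $\pi$ and uses $\nu$ for replacements. Let $t\ge\mathrm{TPR}$ be the resulting acceptance probability.

**One position.** For a scenario $s$ and an output $x$, define vectors in $\mathbb R^{\mathcal X}$ by
$$a_s=(1-\xi)m_s+\xi\nu,\qquad b_{s,x}=\frac{(1-\xi)(T_x-m_s)}{\sqrt{\theta w(x)}} .$$
When $x$ is released, the law of the received output is
$$a_s+\sqrt{\theta w(x)}\;b_{s,x}.\tag{1}$$

Let $\bar m=\mathbb E_\pi m_s$. By convexity of the square and Lemma 10, every $f$ satisfies
$$\mathbb E\,a_s(f)^2+N\,\mathbb E\,b_{s,X}(f)^2\le(1-\xi)\bar m(f^2)+\xi\,\nu(f)^2+\frac{N\lambda}{\theta}\operatorname{Var}_\nu(f)\le\omega(f^2),$$
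where $\omega=(1-\xi)\bar m+\max\{\xi,N\lambda/\theta\}\,\nu$. The last step uses $\nu(f)^2+\operatorname{Var}_\nu(f)=\nu(f^2)$. In matrix form,
$$M:=\mathbb E\,a_sa_s^\top+N\,\mathbb E\,b_{s,X}b_{s,X}^\top\ \preceq\ \operatorname{Diag}(\omega).\tag{2}$$
The total mass of $\omega$ is $Z=1+\max\{0,N\lambda/\theta-\xi\}$.

**A quantity that does not depend on the selection.** Put $v_{i,0}=a_{s_i}$, and put $v_{i,j}=b_{s_i,X_{i,j}}$ for $j\in[N]$. For $J\in\{0,\dots,N\}^B$, define
$$d_J=(v_{1,J_1}\otimes\cdots\otimes v_{B,J_B})(D_\kappa),\qquad\Phi=\sum_Jd_J^2 .$$
The scenarios and candidates at different positions are independent of each other and of $\kappa$. Tensor powers preserve the order of positive semidefinite matrices. Thus (2) and $D_\kappa^2=D_\kappa$ give
$$\mathbb E[\Phi\mid\kappa]=D_\kappa^\top M^{\otimes B}D_\kappa\le\omega^{\otimes B}(D_\kappa).$$
Averaging over the key,
$$\mathbb E\,\Phi\le Z^B\,\mathrm{FPR}.\tag{3}$$

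**All selections at once.** Let $F\in[0,1]$ be the acceptance probability conditional on the key, scenarios, candidates and selected indices. Then $\mathbb EF=t$. For $I\subseteq[B]$, let $J(I)$ equal $\sigma_i$ at positions $i\in I$ and $0$ elsewhere. Expanding the product of the laws (1) gives
$$F=\sum_{I\subseteq[B]}d_{J(I)}\prod_{i\in I}\sqrt{\theta w_i(X_i^\star)} .$$
The tuples $J(I)$ are distinct, so Cauchy–Schwarz yields
$$F^2\le W\Phi,\qquad W=\prod_{i=1}^B\big(1+\theta w_i(X_i^\star)\big).\tag{4}$$
Distortion-freeness implies $\mathbb E\,w_i(X_i^\star)=1$. Applying Jensen's inequality to each factor,
$$\mathbb E\log W\le B\log(1+\theta).\tag{5}$$

**Combining the bounds.** Let $\mathbb E'$ denote expectation under the probability measure with density $F/t$. Where $F>0$, inequality (4) gives
$$0\le\log W+\log(\Phi/F)+\log(1/F).$$
Since $F\le1\le W$, we have $\mathbb E'\log W\le t^{-1}\mathbb E\log W$. Jensen's inequality gives $\mathbb E'\log(\Phi/F)\le\log(\mathbb E\Phi/t)$ and $\mathbb E'\log(1/F)\le\log(1/t)$. Using (3), (5) and $t\le1\le Z$, we obtain
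$$t\log\frac{t^2}{\mathrm{FPR}}\le B\log(1+\theta)+B\log Z .$$

The left side increases with $t$ when $t^2\ge\mathrm{FPR}$, so we may replace $t$ by $\mathrm{TPR}$. Choosing $\theta=N\lambda/\xi$ gives $Z=1$. Choosing $\theta=\sqrt{N\lambda}$ gives $Z\le1+\theta$. Letting $\lambda\downarrow\gamma^2$ proves both bounds. $\square$

### A.3 Shared candidates

Theorem 2 also holds if positions with the same prompt share one pool of $N$ independent draws, provided no draw is released twice. In that case, restrict the sum defining $\Phi$ to tuples $J$ that name no draw twice.

Conditional on the scenarios and key, each remaining term has the same expectation as with separate pools. The omitted terms were nonnegative, so (3) still holds. Every tuple $J(I)$ remains in the sum, so (4) holds too. The rest of the proof is unchanged.

## B Analysis of the Two-Candidate Scheme

### B.1 Distortion-freeness and error bounds

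Condition on $X,X'$ and $\Delta$. The term $\operatorname{sgn}\langle g_i,\Delta\rangle$ is odd in $g_i$, so each candidate is released with probability $1/2$. This proves distortion-freeness.

Let $\epsilon=1$ if the first candidate is released, and let $\epsilon=-1$ otherwise. Conditional also on $\epsilon$, the density of $g_i$ relative to the standard Gaussian is
$$1+\epsilon\|\Delta\|\operatorname{sgn}\langle g_i,\Delta\rangle .$$
Its mean is $\epsilon\sqrt{2/\pi}\,\Delta$, and every even function of $g_i$ keeps its Gaussian expectation. The received output $Y_i$ is conditionally independent of $g_i$. Replacements contribute zero to the mean score because $\epsilon$ is a fair sign. Therefore $S_i=\langle g_i,E(Y_i)\rangle$ satisfies
$$\mathbb ES_i=\frac{1-\xi}{\sqrt{2\pi}}\,\mathbb E\big\langle\Delta,T^i_X(E)-T^i_{X'}(E)\big\rangle\ge m:=\frac{(1-\xi)\beta}{\sqrt{2\pi}},$$
and $\mathbb E\cosh(hS_i)=e^{h^2/2}$ for every $h$.

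Use $e^{-x}\le2\cosh x-1-x$. For $0\le h\le1/2$,
$$\mathbb Ee^{-hS_i}\le1-hm+2(e^{h^2/2}-1)\le\exp(-hm+5h^2/4).$$
The scores are independent and $\tau=m/2$. Since $\beta\le2$, we may take $h=m/5$. Markov's inequality then gives $1-\mathrm{TPR}\le\exp(-Bm^2/20)$.

For any fixed batch, the average score is $\mathcal N(0,1/B)$, so $\mathrm{FPR}\le\exp(-Bm^2/8)$. The error bound in Theorem 3 follows from $40\pi<126$.

### B.2 Gains of the three rules

Fix $\mu=\mu_p$ and an edit $T$, and put $\bar v=\mathbb E\,T_X(E)$. If $\|u\|\le1$ and $\Delta(x,x')=(u(x)-u(x'))/2$, then
$$\mathbb E\big\langle\Delta(X,X'),T_X(E)-T_{X'}(E)\big\rangle=\mathbb E\big\langle u(X),T_X(E)-\bar v\big\rangle.\tag{6}$$

**Tailored rule.** Let $c$ minimize $\mathbb E\operatorname{dist}(c,K_E(X))$. This is a finite average of convex $1$-Lipschitz functions. They therefore have subgradients $-u(x)$ at $c$ with $\|u(x)\|\le1$ and $\mathbb Eu(X)=0$. The subgradient inequality gives
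$$\langle u(x),v-c\rangle\ge\operatorname{dist}(c,K_E(x))\qquad\text{for all }v\in K_E(x).\tag{7}$$
Because $\mathbb Eu(X)=0$, we can replace $\bar v$ by $c$ in (6). The gain is thus at least $\gamma(E)$.

**Learned rule.** We use the gradient descent argument of Zinkevich (2003). Draw additional samples $X_1,\dots,X_k\sim\mu$ and set $c_1=0$. Let $u_j(x)$ be the unit vector from $c_j$ toward its nearest point in $K_E(x)$, or zero if $c_j\in K_E(x)$. It satisfies (7) at $c_j$. Set
$$c_{j+1}=c_j+u_j(X_j)/\sqrt k,\qquad u=\frac1k\sum_{j=1}^ku_j .$$
Since $X_j$ is independent of $c_j$, expression (6) equals
$$\frac1k\sum_j\mathbb E\big\langle u_j(X_j),T_{X_j}(E)-c_j\big\rangle+\frac1k\,\mathbb E\sum_j\big\langle u_j(X_j),c_j-\bar v\big\rangle .$$
The first term is at least $\gamma(E)$ by (7). For the second, expanding the updates gives
$$0\le\|c_{k+1}-\bar v\|^2\le\|\bar v\|^2+1+\frac2{\sqrt k}\sum_j\big\langle u_j(X_j),c_j-\bar v\big\rangle .$$
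As $\|\bar v\|\le1$, the second term is at least $-1/\sqrt k$.

**Pairwise rule.** By the projection property of convex sets, all $v\in K_E(x)$ and $v'\in K_E(x')$ satisfy
$$\langle\Delta(x,x'),v-v'\rangle\ge\operatorname{dist}(K_E(x),K_E(x')).$$
The universal generator contains the uniform distribution on every different pair $\{x,x'\}$. Taking $c$ midway between the two sets in Definition 1 shows that
$$\operatorname{dist}(K_E(x),K_E(x'))\ge2\gamma(E)\qquad\text{for different }x,x'.\tag{8}$$
Two candidates are different with probability at least $1/2$, so the gain is at least $\gamma(E)$. This completes the proof of Theorem 3. $\square$

### B.3 Proof of Corollary 4

If both errors are at most $\alpha\le1/3$, then
$$\mathrm{TPR}\cdot\log\frac{\mathrm{TPR}^2}{\mathrm{FPR}}\ge\frac23\log\frac4{9\alpha}\ge\frac L6.\tag{9}$$
At $\xi=1/2$, Theorem 2 bounds the left side by $2NB\gamma^2$. This proves the lower bound.

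For the upper bound, use an optimal encoder, the tailored rule, and $B=\lceil504L/\gamma^2\rceil$. Then $2B\le1010L/\gamma^2$.

The pairwise rule proves item 1. The learned rule with $k=\lceil4/\gamma^2\rceil$ has gain at least $\gamma/2$ and uses $N=k+2$, proving item 2. For item 3, draw a pool of $C$ candidates for each prompt in advance and answer the scheme's calls from these pools. Appendix A.3 applies with $N=C$ and $B\le C$, giving $L/6\le2C^2\gamma^2$. $\square$

## C From Margin to Stability

### C.1 Proof of Theorem 5

Corollary 4 gives $\gamma^2\ge1/(11C)$. Let $E$ be an optimal encoder. For $t\ge0$, define
$$K_t(x)=\operatorname{conv}\{E(y):\rho(x,y)\le t\}.$$
Let $z_t(x)$ be its point of least norm, and put $h_x(t)=\|z_t(x)\|^2\in[0,1]$.

Let $\delta=\rho(x,y)$. The midpoint of $z_t(x)$ and $z_t(y)$ lies in both $K_{t+\delta}(x)$ and $K_{t+\delta}(y)$. By the parallelogram identity,
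$$\|z_t(x)-z_t(y)\|^2\le2\big(h_x(t)-h_x(t+\delta)\big)+2\big(h_y(t)-h_y(t+\delta)\big).$$
Moreover,
$$\int_0^r\big(h_x(t)-h_x(t+\delta)\big)\,dt=\int_0^\delta h_x-\int_r^{r+\delta}h_x\le\delta .$$

Regard $\psi(x)=(z_t(x))_{0\le t\le r}$ as an element of $L^2([0,r],dt/r;\mathbb R^d)$. The two displays show that $\|\psi(x)-\psi(y)\|^2\le4\rho(x,y)/r$. Since $z_t(x)\in K_E(x)$ for $t\le r$, inequality (8) gives $\|\psi(x)-\psi(x')\|\ge2\gamma$ for different pairs.

The Gaussian kernel on a Hilbert space is positive semidefinite. Hence there is an encoder $E'$ with
$$\langle E'(x),E'(y)\rangle=\exp\big(-\|\psi(x)-\psi(y)\|^2/\gamma^2\big).$$
It satisfies $d_{E'}(x,y)\le4\rho(x,y)/(\gamma^2r)\le44C\rho(x,y)/r$. On different pairs, $d_{E'}\ge1-e^{-4}>0.98$. $\square$

### C.2 Proof of Corollary 6

We use Corollary 1.6 of Andoni, Krauthgamer and Razenshteyn (2015). It states that there are no constants $s,D'$ such that, for every $n$, public-coin sketches of $s$ bits distinguish $\mathrm{EMD}_n$ distance at most $1$ from distance greater than $D'$ with probability $0.9$.

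Suppose the cost were always at most $C$. Theorem 5 supplies an encoder for every finite subset of $\mathrm{EMD}_n$, after enlarging the subset to contain a different pair if necessary. The required conditions on its Gram kernel are closed, and kernel values lie in $[-1,1]$. By compactness, one kernel satisfies them on the whole space. This kernel is continuous, so it comes from a map $E'$ into the unit sphere of a separable Hilbert space.

Pairs at distance at most $1/(200C)$ have $d_{E'}\le0.22$. Pairs at distance greater than $D$ have $d_{E'}\ge0.98$. A random Gaussian hyperplane separates a pair with probability $\arccos(1-d_{E'})/\pi$, so a constant number of signs distinguishes the two cases. After rescaling, this contradicts the cited result. $\square$

## D Proofs for the Examples

For an encoder on a Boolean cube, write $E=\sum_S\widehat E(S)\chi_S$ in the Fourier basis. Parseval's identity gives $\sum_S\|\widehat E(S)\|^2=1$.

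### D.1 Proof of Proposition 7

**Upper bound on the margin.** Consider the following edit. In each attribute, independently repeat $\eta n/2$ times: choose a uniform position and replace its bit by a uniform bit. This multiplies the character indexed by $S=(S_1,\dots,S_k)$ by
$$\lambda_S=\prod_j(1-|S_j|/n)^{\eta n/2}\le e^{-\eta|S|/2}.$$
Choose the prompt $(i,z)$ uniformly, and let $c$ be the mean of $T_X(E)$ for that prompt. Then
$$\gamma(E)^2\le\mathbb E\|T_X(E)-c\|^2=\sum_S\frac{|\{j:S_j\ne\emptyset\}|}{k}\,\lambda_S^2\|\widehat E(S)\|^2\le\max_{s\ge0}\frac{se^{-\eta s}}k=\frac1{e\eta k}.$$

**Lower bound on the margin.** Partition the attributes into $m\le3\eta k$ groups of size at most $\lfloor1/\eta\rfloor$. Set
$$E(y)=\frac1{\sqrt m}\bigoplus_{\text{groups }H}\ \bigotimes_{j\in H}\frac{y_j}{\sqrt n}.$$
For prompt $(i,z)$, let $u(x)$ be the unit vector $\bigotimes_{j\in H}x_j/\sqrt n$, placed in the block of the group $H$ containing $i$. Since $X_i$ is uniform, $\mathbb Eu(X)=0$.

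Every allowed edit $y$ of $x$ satisfies
$$\langle u(x),E(y)\rangle\ge(1-\eta)^{1/\eta}/\sqrt m\ge1/(4\sqrt m).$$
Thus $\operatorname{dist}(c,K_E(x))\ge1/(4\sqrt m)-\langle u(x),c\rangle$ for every $c$. Averaging gives $\gamma^2\ge1/(48\eta k)$.

**White-box scheme.** For each position, the key holds an independent uniform $z^\star\in\mathcal X$. Set the free attribute to $z_i^\star$. Accept if any received attribute has cosine similarity at least $1/2$ with its counterpart in the key.

This is distortion-free. A miss requires every output to be replaced, which has probability $2^{-B}$. Hoeffding's inequality gives $\mathrm{FPR}\le Bk\,e^{-n/8}$. $\square$

### D.2 Proof of Proposition 8

Let the edit add $\sum_{j=1}^ra_jb_j^\top$ for independent uniform vectors $a_j,b_j\in\mathbb F_2^n$. It multiplies the character indexed by a matrix $S$ by $2^{-r\operatorname{rank}S}$. Taking $c=\mathbb E\,E(X)$ and applying Parseval's identity gives $\gamma(E)^2\le4^{-r}$.

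The white-box scheme releases independent uniform matrices stored in the key. It accepts if any received matrix is within rank $r$ of its counterpart. There are at most $2^{2rn}$ matrices of rank at most $r$, so $\mathrm{FPR}\le B\,2^{-n^2/2}$. The miss probability is at most $2^{-B}$. $\square$

### D.3 Proof of Proposition 9

The center $c=E(p)$ is optimal, so $\gamma(E)=q\|E(0)-E(1)\|$ and $\gamma=2q$. Theorem 2 and (9) give $L/6\le2B\gamma\sqrt N\le2\gamma NB$, which is the lower bound.

For the upper bound, take $N=2$ and divide the batch into blocks of length $\ell=\lceil1/q\rceil$. Give each block an independent uniform key bit. Release the block of first candidates if its parity equals that bit. Otherwise release the block of second candidates. Conditional on all candidates this is a fair choice, so the scheme is distortion-free.

The two parities differ with probability $\tfrac12(1-(1-2q)^{2\ell})$. The released parity therefore matches the key with probability
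$$\tfrac12+\tfrac14\big(1-(1-2q)^{2\ell}\big)\ge0.74 .$$
A fixed block matches with probability $1/2$. Blocks are independent in both cases. By Hoeffding's inequality, $O(\log(1/\alpha))$ blocks give error at most $\alpha$, for a total of $O(\gamma^{-1}\log(1/\alpha))$ calls. $\square$
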